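# A Short Proof of Consistency for the Nonparametric Network Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the main results of Nowakowicz (2024). Uniform consistency of the linking function estimator follows from Bernstein's inequality and one averaging inequality used twice. A single coupling then gives both Wasserstein convergence of the bootstrap network and bootstrap consistency for statistics of subgraphs on $m$ nodes. The conclusions hold almost surely, under a weaker bandwidth condition than the original one. We prove the result on subgraph statistics under its original hypotheses for $m\le5$. For every $m\ge6$ we show that the original statement is false, and we prove it under a corrected sparsity condition.

## 1 Introduction

A researcher who observes a single network has no independent replications from which to judge the precision of a statistic. Nowakowicz (2024) supplies replications by resampling nodes and redrawing links with estimated probabilities. The probability of a link between $i$ and $j$ is estimated by averaging the links to $j$ of the nodes which resemble $i$.

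That paper states three main theorems. The central one is that this estimator is uniformly consistent. The other two are deduced from it: the bootstrap network converges in a Wasserstein distance, and the bootstrap is valid for a class of functions related to U-statistics. The first is proved through five lemmas and an inequality imported from Auerbach (2022). The third uses an abstract bootstrap theorem, a Hoeffding decomposition, Taylor expansions, a central limit theorem for triangular arrays and a subsequence argument.

Three changes make most of this work unnecessary.

First, we split the estimation error with the estimated weights left in place. The bias is then an average of terms which are each small, and the denominator only needs a count of nearby nodes. Neither has to be compared with an expectation.

Second, we never introduce a population distance between nodes. We compare the estimated distance with its noiseless version in the same sample, using the triangle inequality. One elementary inequality, applied twice, shows that nodes which are close in this distance have uniformly close link probabilities.

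Third, we couple the resampled nodes with fresh draws from the population. One variance calculation then reduces both the original and the bootstrap statistic to a sum of i.i.d. variables whose distribution does not depend on $n$. The ordinary central limit theorem finishes the proof.

We recover the first two theorems at full strength, with almost sure convergence. The third needs a correction. Its original proof is written out for $m=2$, and its sparsity condition misses terms which first matter when $m=6$.

Section 2 discusses earlier work, Section 3 fixes the model, Section 4 states the results and Section 5 concludes. All proofs are in Appendix A.

## 2 Related literature

### 2.1 Network bootstrap

The procedure and the statements we prove are due to Nowakowicz (2024). We refer throughout to the version of October 4, 2024. The work also appears in a thesis (Nowakowicz 2025), whose proofs we have not examined.

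The Wasserstein distance between networks comes from Levin and Levina (2019). Our coupling is the finite-partition construction from the original proof of Theorem 2, and our proof of that theorem is essentially the original one. The saving comes from using the same coupling for Theorem 3. Proving bootstrap limit theorems by coupling goes back to Bickel and Freedman (1981). Green and Shalizi (2022) treat motif densities under two other resampling schemes.

### 2.2 Linking function estimation

The distance is from Auerbach (2022). Nowakowicz attributes the estimator to Zeleneev (2020), and it is a kernel analogue of the smoother of Zhang, Levina, and Zhu (2017). Entrywise guarantees for other smoothers, under other assumptions, are given by Eldridge, Belkin, and Wang (2016), Zeleneev (2020), and Aalipur and Kilby (2026).

We retain several existing ideas. The identity in (10), which recovers distances between linking functions from codegrees, underlies arguments in Lovász (2012), Zhang, Levina, and Zhu (2017), and Auerbach (2022). Our Lemma A.2 is an in-sample version of Auerbach's Lemma A1 combined with the neighbourhood averaging step in Nowakowicz's Lemma A.4, and it has the same exponent. The use of a Lipschitz kernel to exchange estimated weights for noiseless ones is also in Nowakowicz (2024).

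### 2.3 Other

Computing a variance by sorting pairs of subsets according to their overlap is the method of Hoeffding (1948), applied to networks by Bickel, Chen, and Levina (2011). Barthel and Jentsch (2026) develop a general limit theory for generalised U-statistics whose kernels vary with $n$. For subgraph counts, our corrected sparsity condition is the threshold identified by Chatterjee et al. (2025). Our proofs rely only on the textbook facts in Appendix A.4.

## 3 Model: setup and definitions

### 3.1 Setup

Nodes $1,\dots,n$ have unobserved characteristics $\xi_i$, drawn independently from $F_0$. Given $\xi$, the links $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means
$$h_{0,n}(\xi_i,\xi_j)=\rho_n w_0(\xi_i,\xi_j),$$
and $A_{ii}=0$. The function $w_0$ is symmetric and measurable, with $0\le w_0\le M$ and $Ew_0(\xi_1,\xi_2)=1$, and $\rho_n\to0$. In particular $\rho_n\le1\le M$. On the support of $F_0$ define the pseudometric
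$$\Delta(x,y)=\sup_z|w_0(x,z)-w_0(y,z)|.$$
Almost sure statements hold however the networks of different sizes are placed on one probability space.

### 3.2 Linking function estimator

For a kernel $K$ and a bandwidth $a_n=\rho_n^4b_n$, let
$$\hat d_{ij}^{\,2}=\frac1{\rho_n^4}\,\frac1n\sum_{t}\Big(\frac1n\sum_sA_{ts}(A_{is}-A_{js})\Big)^2,\qquad
\tilde h_n(i,j)=\frac{\sum_{t\ne j}K(\hat d_{it}^{\,2}/b_n)A_{tj}}{\sum_{t\ne j}K(\hat d_{it}^{\,2}/b_n)},$$
with $0/0=0$. The estimator of $h_{0,n}(\xi_i,\xi_j)$ is
$$\hat h_n(i,j)=\tfrac12\big(\tilde h_n(i,j)+\tilde h_n(j,i)\big).$$
The case $i=j$ is included. We write $\hat\rho_n=\binom n2^{-1}\sum_{i<j}A_{ij}$.

### 3.3 Bootstrap procedure

Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,n\}$. Given these, draw independent links $A^*_{ij}$, $i<j$, with probabilities $\hat h_n(I_i,I_j)$. The symbols $P^*$ and $E^*$ refer to this randomness, with $(A,\xi)$ held fixed.

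### 3.4 The statistics of interest

Let $g$ be a real function of graphs on $m\ge2$ nodes, invariant under relabelling and not identically zero. Let $\tau$ be the smallest number of edges $e(H)$ of a graph $H$ with $g(H)\ne0$. For a graph $G$ on $n$ nodes, let $G_S$ be the subgraph induced by $S$, and put
$$\hat\theta(G)=\binom nm^{-1}\sum_{|S|=m}g(G_S).$$
The original and bootstrap statistics are
$$f_n=\frac{\sqrt n}{\rho_n^{\tau}}\big(\hat\theta(A)-E\hat\theta(A)\big),\qquad
f_n^*=\frac{\sqrt n}{\hat\rho_n^{\,\tau}}\big(\hat\theta(A^*)-E^*\hat\theta(A^*)\big).$$
Their limit is determined by the leading term of the conditional mean of $g$:
$$\psi(x_1,\dots,x_m)=\sum_{H:\,e(H)=\tau}g(H)\prod_{ij\in H}w_0(x_i,x_j),$$
where $H$ runs over graphs on $\{1,\dots,m\}$. Set $\psi_1(x)=E\psi(x,\xi_2,\dots,\xi_m)$ and $\sigma_1^2=\operatorname{Var}\psi_1(\xi_1)$.

## 4 Main results

### 4.1 Consistency of the linking function estimator

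**Assumption 1.**

1.1 $\varepsilon_n:=\sqrt{\log n/(n\rho_n^2)}\to0$.

1.2 There are $\alpha,c_0>0$ such that $F_0\{y:\Delta(x,y)<\delta\}\ge c_0\delta^{1/\alpha}$ for all $x$ and all $\delta\in(0,1]$.

1.3 $K$ is non-negative and Lipschitz. For some $D,C_1,C_2>0$, it vanishes outside $[-D,D]$ and is at least $C_1$ on $[-C_2,C_2]$.

1.4 $b_n\to0$ and $\varepsilon_n=o\big(b_n^{(1+\alpha)/(2\alpha)}\big)$.

These conditions are implied by the original Assumption 1, whose bandwidth condition is the stronger $\varepsilon_n=o\big(b_n^{(1+2\alpha)/(2\alpha)}\big)$. The original statement of 1.2 shows the exponent $\alpha$, but its discussion and proofs use $1/\alpha$, as we do.

**Theorem 1.** *Under Assumption 1, almost surely,*
$$\max_{i,j}\left|\frac{\hat h_n(i,j)-h_{0,n}(\xi_i,\xi_j)}{\rho_n}\right|
=O\Big(b_n^{\alpha^2/(2\alpha+1)^2}+\varepsilon_nb_n^{-(1+\alpha)/(2\alpha)}\Big)\longrightarrow0.$$

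### 4.2 Consistency of the bootstrap procedure

#### 4.2.1 Wasserstein distance

Let $d_{GM}(G,G')$ be the fraction of node pairs on which two graphs disagree, minimised over relabellings. Let $A'$ be an independent copy of $A$. Define $\mathcal W_p^p(A^*,A')$ as the infimum of $E\,d_{GM}^p$ over couplings of the $P^*$-distribution of $A^*$ with the distribution of $A'$.

**Theorem 2.** *Under Assumption 1, for each $p\ge1$, $\mathcal W_p^p(A^*,A')=o(\rho_n)$ almost surely.*

#### 4.2.2 U-statistics

Take two sets $S,T$ of $m$ nodes with $k$ nodes in common. Define $s_k$ by
$$2\tau-s_k=\min\{e(G):G\text{ a graph on }S\cup T,\ g(G_S)g(G_T)\ne0\}.$$
Thus $s_k$ is the number of edges which the overlap can save. Gluing two copies of a minimal pattern along the same $k$ nodes shows that $s_k\ge0$. Also $s_k\le\binom k2$ and $s_m=\tau$.

**Theorem 3.** *Suppose that Assumption 1 holds, $\sigma_1^2>0$, and*
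$$n^{k-1}\rho_n^{s_k}\to\infty\qquad\text{for }k=2,\dots,m.\tag{1}$$
*Then:*

1. *$f_n\xrightarrow{d}N(0,m^2\sigma_1^2)$, and almost surely $f_n^*\xrightarrow{d}N(0,m^2\sigma_1^2)$ under $P^*$.*
2. *$\sup_x|P^*(f_n^*\le x)-P(f_n\le x)|\to0$ almost surely.*

The original theorem assumes $n/\big(\binom nm\rho_n^\tau\big)\to0$, which is the case $k=m$ of (1). The cases $k\le4$ follow from Assumption 1.1, because then $s_k\le\binom k2\le2(k-1)$ and $n\rho_n^2\to\infty$. Hence for $m\le5$ Theorem 3 contains the original statement. For larger $m$ it adds the cases $5\le k<m$, and these cannot be dropped.

**Proposition 1.** *For every $m\ge6$ there are a model and a function $g$ which satisfy all hypotheses of Theorem 3 of Nowakowicz (2024), but for which $f_n$ does not converge to $N(0,m^2\sigma_1^2)$.*

**Remark.** If $g$ counts copies, or induced copies, of a motif $H$ on $m$ nodes, then $s_k$ is the largest number of edges spanned by $k$ nodes of $H$. The original hypotheses therefore imply (1) for forests, cycles and cliques of every size. For a general motif, (1) reads $n\rho_n^{m_1(H)}\to\infty$, where $m_1(H)=\max_k s_k/(k-1)$. Chatterjee et al. (2025, Theorem 2.11) show that this is the threshold for link randomness to be negligible in a non-degenerate count of copies of $H$. We do not claim that (1) is necessary for every $g$.

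## 5 Conclusion

Consistency of the nonparametric network bootstrap rests on concentration of degrees, codegrees and weighted degrees, together with the presence of enough nodes in every small ball. Our proofs of Theorems 2 and 3 use the estimator only through Theorem 1. They therefore apply to any symmetric $[0,1]$-valued estimator whose maximal error is almost surely $o(\rho_n)$. Like the original theorems, ours concern deterministic bandwidths and do not cover cross-validation.

## List of notation

In the proofs we drop the subscript $n$ from $\rho_n$, $b_n$ and $\varepsilon_n$. All $O(\cdot)$ bounds are uniform in node indices, and a matrix with one subscript denotes a row.

- $\beta=\sqrt b$ and $\gamma=2\alpha/(2\alpha+1)$. Assumption 1.4 says that $\beta\to0$ and $\varepsilon=o(\beta^{1+1/\alpha})$.
- $\langle u,v\rangle=\frac1n\sum_su_sv_s$, $\|u\|=\langle u,u\rangle^{1/2}$ and $\|u\|_\infty=\max_s|u_s|$.
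- $W_{ij}=w_0(\xi_i,\xi_j)$ and $\Delta_{ij}=\Delta(\xi_i,\xi_j)$.
- $Z_{ij}=A_{ij}/\rho-W_{ij}$ for $i\ne j$, and $Z_{ii}=0$: the link noise.
- $\hat\Phi_{ij}=\rho^{-2}\langle A_i,A_j\rangle$ and $\Phi_{ij}=\langle W_i,W_j\rangle$: observed and noiseless codegrees.
- $\bar d_{ij}=\|\Phi_i-\Phi_j\|$: the noiseless version of $\hat d_{ij}=\|\hat\Phi_i-\hat\Phi_j\|$. It depends only on $\xi$.

## A Appendix: proofs

### A.1 Proof of consistency of the linking function estimator

Rescale $K$ so that $K\le1$, and put $\kappa(x)=K(x^2/b)$. Since $K$ is Lipschitz with bounded support, $\kappa$ is Lipschitz with constant $O(1/\beta)$. The definition of $\Delta$ gives, for all $i,t,s$,
$$|W_{is}-W_{ts}|\le\Delta_{it},\qquad|\Phi_{is}-\Phi_{ts}|\le M\Delta_{it},\qquad\bar d_{it}\le M\Delta_{it}.\tag{2}$$

*Proof of Theorem 1.* We work on the probability one event given by Lemmas A.1 and A.2 below, with $n$ large. By symmetry of $W$ it is enough to treat $\tilde h_n$. With $N_{ij}=\sum_{t\ne j}\kappa(\hat d_{it})$,
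$$\frac{\tilde h_n(i,j)}\rho-W_{ij}
=\frac1{N_{ij}}\sum_{t\ne j}\kappa(\hat d_{it})Z_{tj}
+\frac1{N_{ij}}\sum_{t\ne j}\kappa(\hat d_{it})(W_{tj}-W_{ij}).\tag{3}$$

*Denominator.* If $\Delta_{it}<\sqrt{C_2}\,\beta/(2M)$, then (2) and Lemma A.1(b) give $\hat d_{it}\le\sqrt{C_2}\,\beta$, so $\kappa(\hat d_{it})\ge C_1$. By Lemma A.1(c), the number of such $t$ is at least a constant multiple of $n\beta^{1/\alpha}$, which tends to infinity. Hence $N_{ij}\ge cn\beta^{1/\alpha}$ for some $c>0$.

*Noise.* Since $Z_{tj}\ge-M$, we have $|Z_{tj}|\le Z_{tj}+2M$. Lemma A.1(a) and (b) then give
$$\Big|\sum_t\kappa(\hat d_{it})Z_{tj}\Big|
\le\Big|\sum_t\kappa(\bar d_{it})Z_{tj}\Big|+O(\varepsilon/\beta)\sum_t(Z_{tj}+2M)=O(n\varepsilon/\beta).\tag{4}$$
The first term of (3) is therefore $O(\varepsilon\beta^{-1-1/\alpha})$.

*Bias.* If $\kappa(\hat d_{it})>0$, then $\hat d_{it}\le\sqrt D\,\beta$, so $\bar d_{it}\le2\sqrt D\,\beta$ by Lemma A.1(b). By Lemma A.2, the second term of (3) is a weighted average of numbers of size $O(\beta^{\gamma^2/2})$.

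Substituting $\beta=\sqrt b$ gives the stated rate. ∎

**Lemma A.1.** *Almost surely, uniformly in $i$ and $j$:*

*(a) $\sum_tZ_{tj}=O(n\varepsilon)$ and $\sum_t\kappa(\bar d_{it})Z_{tj}=O(n\varepsilon)$.*

*(b) $|\hat d_{ij}-\bar d_{ij}|=O(\varepsilon)$.*

*(c) For any given deterministic sequence $\delta\to0$ with $\beta=O(\delta)$, and all large $n$,*
$$\#\{t:\Delta_{it}<\delta\}\ge\tfrac12c_0n\delta^{1/\alpha}.\tag{5}$$

*Proof.* Let $U$ be a sum of independent $[0,1]$-valued variables, and let $\mu\ge\max(EU,\log n)$. By Bernstein's inequality,
$$|U-EU|\le5\sqrt{\mu\log n}\tag{6}$$
except with probability $2n^{-4}$. We apply this, conditionally, to $O(n^2)$ sums. By the Borel–Cantelli lemma, almost surely all these bounds hold for all large $n$.

(a) Condition on $\xi$. Apply (6) to $\sum_tA_{tj}$ and $\sum_t\kappa(\bar d_{it})A_{tj}$ with $\mu=Mn\rho$. After division by $\rho$, the deviations are $O(\sqrt{n\log n/\rho})=O(n\varepsilon)$.

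(b) Condition on $\xi$. For $t\ne i$, the sum $n\rho^2\hat\Phi_{it}=\sum_{s\ne i,t}A_{is}A_{ts}$ has independent terms and mean $n\rho^2(\Phi_{it}+O(1/n))$. Taking $\mu=M^2n\rho^2$ in (6) gives $\hat\Phi_{it}-\Phi_{it}=O(\varepsilon)$. The remaining entry is $\hat\Phi_{ii}=\sum_sA_{is}/(n\rho^2)$, which is $O(1/\rho)$ by (a). Hence
$$\|\hat\Phi_i-\Phi_i\|^2=O\Big(\varepsilon^2+\frac1{n\rho^2}\Big)=O(\varepsilon^2),\tag{7}$$
and (b) follows from the triangle inequality.

(c) Condition on $\xi_i$. The count is a sum of independent indicators with mean at least $c_0n\delta^{1/\alpha}$. By (6) with $\mu=n$, its deviation is at most $5n\varepsilon=o(n\delta^{1/\alpha})$. ∎

**Lemma A.2.** *Almost surely, $\|W_i-W_t\|_\infty=O(\beta^{\gamma^2/2})$ uniformly over pairs with $\bar d_{it}\le2\sqrt D\,\beta$.*

*Proof.* Suppose that $u\in\mathbb R^n$ satisfies $|u_r-u_s|\le2M\Delta_{rs}$ for all $r,s$. By (2) and symmetry, both $\Phi_i-\Phi_t$ and $W_i-W_t$ have this property. Average the inequality $|u_r|\le2M\delta+|u_s|$ over the nodes $s$ with $\Delta_{rs}<\delta$. The Cauchy–Schwarz inequality and (5) give
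$$\|u\|_\infty\le2M\delta+\sqrt{2/c_0}\;\delta^{-1/(2\alpha)}\|u\|.\tag{8}$$
For $x=\beta$ and for $x=\beta^{\gamma/2}$, we may take $\delta=x^\gamma\ge\beta$. Since $1-\gamma/(2\alpha)=\gamma$, this shows that
$$\|u\|=O(x)\quad\text{implies}\quad\|u\|_\infty=O(x^\gamma).\tag{9}$$
Apply (9) to $u=\Phi_i-\Phi_t$ with $x=\beta$:
$$\|W_i-W_t\|^2=(\Phi_{ii}-\Phi_{ti})-(\Phi_{it}-\Phi_{tt})\le2\|\Phi_i-\Phi_t\|_\infty=O(\beta^\gamma).\tag{10}$$
Now apply (9) to $u=W_i-W_t$ with $x=\beta^{\gamma/2}$. ∎

### A.2 Proofs of consistency of the bootstrap procedure

**Lemma A.3.** *For almost every realisation of the data, $\hat\rho_n/\rho\to1$, and for each $n$ there are i.i.d. pairs $(I_i,X_i)$, with $I_i$ uniform on $\{1,\dots,n\}$ and $X_i\sim F_0$, such that*
$$E^*\big|\hat h_n(I_1,I_2)/\rho-w_0(X_1,X_2)\big|\to0.\tag{11}$$

*Proof.* Fix $\delta\in\{1,\frac12,\frac13,\dots\}$. Points at mutual $\Delta$-distance at least $\delta$ have disjoint open balls of radius $\delta/2$, so Assumption 1.2 bounds their number. The $\delta$-balls around a maximal such family cover the support. We can therefore partition the support into finitely many cells of diameter at most $2\delta$.

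Let $p_l$ and $\hat p_l$ be the probability and the sample frequency of cell $l$. Almost surely $\hat p_l\to p_l$ for all $l$ and all these $\delta$, by (6). Draw two cells, with distributions $\hat p$ and $p$, which agree with probability $\sum_l\min(\hat p_l,p_l)$. Draw $I$ uniformly among the nodes in the first cell, and $X$ from $F_0$ conditioned on the second. The marginals are correct, and
$$E^*\Delta(\xi_I,X)\le2\delta+M\sum_l|\hat p_l-p_l|.$$
Letting $\delta$ decrease slowly enough with $n$ makes the right side tend to zero. For independent copies of $(I,X)$,
$$E^*|W_{I_1I_2}-w_0(X_1,X_2)|\le2E^*\Delta(\xi_I,X)\to0.$$
Together with Theorem 1, this gives (11). Together with Lemma A.1(a), it gives
$$\hat\rho_n/\rho=E^*W_{I_1I_2}+o(1)\to Ew_0(X_1,X_2)=1.\qquad∎$$

*Proof of Theorem 2.* Take the pairs of Lemma A.3 and independent uniform variables $\eta_{ij}$ on $[0,1]$. For $i<j$, set
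$$A^*_{ij}=\mathbf 1\{\eta_{ij}\le\hat h_n(I_i,I_j)\},\qquad A'_{ij}=\mathbf 1\{\eta_{ij}\le\rho w_0(X_i,X_j)\}.$$
Since $d_{GM}^p\le d_{GM}$,
$$\mathcal W_p^p(A^*,A')\le P^*(A^*_{12}\ne A'_{12})=E^*|\hat h_n(I_1,I_2)-\rho w_0(X_1,X_2)|=o(\rho).\qquad∎$$

*Proof of Theorem 3.* We treat both networks at once. For each $n$, let $(Y_i,X_i)$ be i.i.d. pairs with $X_i\sim F_0$. Given these pairs, let $G$ have independent links with probabilities $\rho v_n(Y_i,Y_j)$, where the $v_n$ are symmetric, uniformly bounded and satisfy
$$E|v_n(Y_1,Y_2)-w_0(X_1,X_2)|\to0.\tag{12}$$
The original network is the case $Y_i=X_i=\xi_i$ and $v_n=w_0$. For almost every realisation of the data, the bootstrap network under $P^*$ is the case $Y_i=I_i$ and $v_n=\hat h_n/\rho$, by Theorem 1 and Lemma A.3.

For a set $S$ of $m$ nodes, put
$$R_S=\rho^{-\tau}g(G_S)-\sum_{i\in S}\psi_1(X_i),$$
and let $\bar R$ be the average of the $R_S$. Then
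$$\frac{\sqrt n}{\rho^\tau}\big(\hat\theta(G)-E\hat\theta(G)\big)
=\frac m{\sqrt n}\sum_{i=1}^n\big(\psi_1(X_i)-E\psi_1(X_1)\big)+\sqrt n\,(\bar R-E\bar R).\tag{13}$$
The first term converges to $N(0,m^2\sigma_1^2)$ by the central limit theorem. We show that $n\operatorname{Var}\bar R\to0$. This variance is the average of $\operatorname{Cov}(R_S,R_T)$ over all pairs $(S,T)$, and a fraction $O(n^{-k})$ of the pairs have $|S\cap T|=k$.

*Case $k=0$.* The covariance is zero by independence.

*Case $k=1$.* Let $S\cap T=\{i\}$. Given $(Y_i,X_i)$, the variables $R_S$ and $R_T$ are independent and have the same mean. Their covariance is thus $\operatorname{Var}E(R_S\mid Y_i,X_i)$. Summing over the possible values $H$ of $G_S$ gives
$$E\big(\rho^{-\tau}g(G_S)\mid Y,X\big)=\sum_{H:\,e(H)=\tau}g(H)\prod_{rs\in H}v_n(Y_r,Y_s)+O(\rho).$$
By (12) and boundedness, this differs from $\psi((X_r)_{r\in S})$ by $o(1)$ in $L^2$. Conditioning on $(Y_i,X_i)$ turns $\psi((X_r)_{r\in S})$ into $\psi_1(X_i)$. Hence $E(R_S\mid Y_i,X_i)$ differs from the constant $-(m-1)E\psi_1(X_1)$ by $o(1)$ in $L^2$, and the covariance is $o(1)$.

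*Case $k\ge2$.* A given set of at most $2m$ nodes spans $q$ or more edges with probability $O(\rho^q)$. Therefore $E|g(G_S)|=O(\rho^\tau)$ and $E|g(G_S)g(G_T)|=O(\rho^{2\tau-s_k})$. Since $\psi_1$ is bounded and $s_k\ge0$, the covariance is $O(\rho^{-s_k})$.

Adding the cases and using (1),
$$n\operatorname{Var}\bar R=o(1)+\sum_{k=2}^mO\big(n^{1-k}\rho^{-s_k}\big)\to0.$$
So (13) converges to $N(0,m^2\sigma_1^2)$ for both networks. As $\hat\rho_n/\rho\to1$ almost surely, this proves part 1. The limit has a continuous distribution function, so part 2 follows from Pólya's theorem. ∎

### A.3 Proof of the counterexample

*Proof of Proposition 1.* Let $F_0$ be uniform on $[0,1]$, $w_0(x,y)=4xy$ and $\rho=n^{-9/20}/4$. Then $\Delta(x,y)=4|x-y|$. The original Assumption 1 holds with $\alpha=1$, the triangular kernel and $b_n=1/\log n$.

Let $g(H)$ be the number of 5-cliques in $H$ divided by $\binom m5$. Then $\tau=10$, and for $m\ge6$,
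$$\frac{n}{\binom nm\rho^{10}}=O(n^{11/2-m})\to0.$$
The function $\psi$ is the average of $4^{10}\prod_{i\in Q}x_i^4$ over the 5-element subsets $Q$ of $\{1,\dots,m\}$. It is bounded and positive on $(0,1]^m$, and $\psi_1$ is strictly increasing, so $\sigma_1^2>0$. All the original hypotheses hold.

However, $\binom n5\hat\theta(A)$ is the number of 5-cliques in $A$, an integer. Distinct values of $f_n$ are therefore separated by at least
$$\frac{\sqrt n}{\binom n5\rho^{10}}\to120\cdot4^{10}.$$
For large $n$, at most one possible value of $f_n$ lies in $(-1,1)$. One of the intervals $(-1,0)$ and $(0,1)$ then has probability zero, which rules out a non-degenerate normal limit. ∎

**Remark.** The failure also occurs for a connected motif. In the same model, let $g$ count copies of a 6-clique with a path of four edges attached. Then $m=10$, $\tau=19$ and $n^9\rho^{19}\to\infty$, and $\psi_1$ is again strictly increasing. The expected number of 6-cliques is $O(n^6\rho^{15})=O(n^{-3/4})$. Thus $\hat\theta(A)=0$ with probability tending to one, while $E\hat\theta(A)$ is a positive constant times $\rho^{19}$. So $f_n\to-\infty$ in probability.

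### A.4 Useful results

Besides the Borel–Cantelli lemma, Slutsky's lemma and the central limit theorem for i.i.d. bounded variables, we used two standard facts.

**Bernstein's inequality.** If $U$ is a sum of independent $[0,1]$-valued variables and $EU\le\mu$, then for every $x>0$,
$$P(|U-EU|\ge x)\le2\exp\Big(-\frac{x^2}{2\mu+2x/3}\Big).$$

**Pólya's theorem.** If a sequence of distribution functions on $\mathbb R$ converges weakly to a continuous distribution function, then it converges uniformly.
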